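\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dto}{\xrightarrow{d}}

\begin{document}
\begin{frontmatter}
\title{A short proof of asymptotic normality in SAR models with
region-specific coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives an elementary proof of the main result of Cruz, Romero and
Melo: the asymptotic normality of the maximum likelihood and robust estimators
in a spatial autoregressive (SAR) panel with one spatial coefficient per
region. In suitable coordinates, the log-likelihood is a quadratic polynomial
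plus a nonrandom function. A single Cauchy--Schwarz bound then gives both
consistency and the linear expansion of the estimator, and an explicit moment
generating function gives normality. Compactness of the parameter space,
bounded covariates and martingale limit theorems are not needed. The robust
estimator is treated with moments of order $2+\eta$ and unbounded responses.
Examples with two regions show that the original statements need corrected
covariance matrices and, for maximum likelihood, an identification condition.
The corrected statements are the ones proved.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Spatial autoregressive (SAR) models, which go back to \citet{CO}, explain the
response of a region by a weighted average of the responses of its neighbors.
When $n$ regions are observed over $T$ periods, each region can be given its
own strength of influence. \citet{CRM}, hereafter CRM, study the model
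\begin{equation}\label{model}
y_{it}=\sum_{j=1}^n\rho_jw_{ij}y_{jt}+\sum_{k=1}^K\beta_kx_{itk}+\epsilon_{it},
\end{equation}
where the $w_{ij}$ are known weights, the $x_{itk}$ are covariates and $\rho_j$
measures the influence of region $j$. Their main result is asymptotic normality
for fixed $n$ and $T\to\infty$. It is stated for the maximum likelihood
estimator under Gaussian innovations (their Theorem~1) and for an instrumental
variable estimator under heteroskedasticity (their Theorem~2). Both parts are
treated here.

Several related models have been analyzed. \citet{Peng} studied \eqref{model}
in a single cross section with sparse coefficients, and \citet{ABP} developed
likelihood theory for panels in which the coefficient belongs to the receiving
region. Equation \eqref{model} is also a SAR model with several weight
matrices, a class treated by \citet{GR}.

The usual likelihood proof in this literature follows \citet{Lee}. With bounded
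covariates, one proves uniform convergence of the concentrated likelihood on a
compact set, then convergence of each block of the Hessian at an intermediate
point, and finally applies the martingale central limit theorem for
linear-quadratic forms of \citet{KP01}. \citet{Gupta} avoids the first stage by
replacing the maximizer with a Newton step from a consistent estimator. CRM
instead refer to a theorem in \citet{LC} on identically distributed samples,
which does not cover covariates that vary over time.

The proof given here replaces those three stages by one identity and one short
lemma on normal variables. It uses the parametrization by $1/\sigma$ of
\citet{Olsen}, which \citet{LXL} applied to SAR models to obtain consistency
from concavity; concavity is not needed below. Bounding the Kullback--Leibler
divergence at the maximizer by the fluctuation of the likelihood is also a
classical idea \citep{Wald,vdG}. The simplification comes from observing that
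this fluctuation is controlled, over the whole parameter space, by a fixed
number of variables of bounded variance, and that the same variables control
the Hessian. The argument is tailored to the setting of CRM, whereas the
spatial theory cited above also allows growing cross sections and non-Gaussian
innovations.

For the robust estimator, CRM adapt \citet{KP10} and take normality from a
theorem of \citet{Roth}. Here their three conclusions are read off from one
weak limit. The underlying identity is the classical one for two-stage least
squares \citep{White,KP98}, and no novelty is claimed for it. What is removed
is the analysis of the reduced form and the use of bounded data.

The statements of CRM cannot be proved exactly as printed, because
Section~\ref{examples} gives counterexamples. The covariance matrices are
therefore corrected in both theorems. The first theorem also receives the
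nondegeneracy and identification conditions that its original proof takes for
granted. The second is proved under weaker assumptions than the original.

\section{SAR models with region-specific coefficients}

Let $W=(w_{ij})$ be nonnegative with unit row sums, and put
$A(\rho)=I_n-W\diag(\rho)$ for $\rho\in(-1,1)^n$. This matrix is invertible,
since the absolute row sums of $W\diag(\rho)$ are less than one. As in the
calculations of CRM, the covariates are nonrandom. Write
$\delta=(\beta^\top,\rho^\top)^\top$, mark true values with a subscript $0$, and
let $A_0=A(\rho_0)$. For period $t$, Equation \eqref{model} reads
\[
Y_t=Z_t\delta_0+\epsilon_t,\qquad Z_t=[X_t,D_t],\qquad D_t=W\diag(Y_t).
\]
Symbols without $t$ are stacked over periods, and $\bar Z=\E Z=[X,\bar D]$.
Since $Y_t-\E Y_t=A_0^{-1}\epsilon_t$, every $d=(d_\beta,d_\rho)\in\R^{K+n}$
satisfies
\begin{equation}\label{split}
Z_td=\bar Z_td+G\epsilon_t,\qquad G=G(d_\rho)=W\diag(d_\rho)A_0^{-1}.
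\end{equation}
Norms are Euclidean for vectors and Frobenius for matrices. Limits are taken as
$T\to\infty$ with $n$, $K$ and $W$ fixed. Estimators may be defined arbitrarily
on events whose probability tends to zero.

\subsection{Homoscedastic SAR models with region-specific coefficients}

Let the $\epsilon_{it}$ be independent $N(0,\sigma_0^2)$. For
$\theta=(\beta,\rho,\sigma)$ in $\Theta=\R^K\times(-1,1)^n\times(0,\infty)$,
the log-likelihood is
\[
\ell(\theta)=-\frac{nT}{2}\ln(2\pi\sigma^2)+T\ln|\det A(\rho)|
-\frac{\|Y-Z\delta\|^2}{2\sigma^2},
\]
and the Kullback--Leibler divergence is
$\KL(\theta)=\E[\ell(\theta_0)-\ell(\theta)]$. As in the proof of CRM, the
estimator is taken to be the maximizer of $\ell$; the numerical convergence of
their scoring algorithm is not studied.

The information for $\delta$, with $\sigma$ unknown, is the symmetric matrix
$\cJ$ given by
\begin{equation}\label{info}
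d^\top\cJ d=\frac{\|\bar Zd\|^2}{\sigma_0^2}
+T\Big[\|G\|^2+\tr(G^2)-\frac2n(\tr G)^2\Big].
\end{equation}
Minimizing over $d_\beta$ defines $d_\rho^\top\cJ_\rho d_\rho$, the information
for $\rho$. CRM use minus the expected Hessian of the concentrated
log-likelihood in place of $\cJ_\rho$. It is shown in \ref{appA} that either
matrix can be used in the theorem below.

The following lemma contains all the probability needed. Its second part uses
the continuity theorem of \citet{Curtiss}: if moment generating functions
converge near zero to that of a given law, then the distributions converge to
that law.

\begin{lemma}\label{lem}
Let $\sigma_0=1$. Let $m=(m_1,\dots,m_T)$ denote a vector of $(\R^n)^T$ and $F$
an $n\times n$ matrix.
\begin{enumerate}
\item[(i)] There is $\xi=O_p(1)$ such that, simultaneously for all $F$ and all
$m$ in the column space of $\bar Z$,
\[
\Big|\sum_tm_t^\top F\epsilon_t\Big|\le\xi\|m\|\|F\|,\qquad
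\frac1{\sqrt T}\Big|\sum_t(\epsilon_t^\top F\epsilon_t-\tr F)\Big|\le\xi\|F\|.
\]
\item[(ii)] For nonrandom sequences with $F\to0$ and
$\|m\|^2+\frac T2\|F+F^\top\|^2=1$,
\[
S(m,F):=\sum_t(m_t^\top\epsilon_t+\epsilon_t^\top F\epsilon_t-\tr F)\dto N(0,1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first form is bilinear in $(m,F)$ and the second is linear in $F$.
Their coefficients in orthonormal bases are at most $(K+n+1)n^2$ centered
variables, each of variance at most $2$. Let $\xi^2$ be the sum of their
squares and apply the Cauchy--Schwarz inequality.

(ii) Diagonalizing $(F+F^\top)/2$ gives
$S=\sum_{j=1}^{nT}[a_jz_j+\lambda_j(z_j^2-1)]$, with independent standard
normal $z_j$, $|\lambda_j|\le\|F\|$ and $\sum_j(a_j^2+2\lambda_j^2)=1$. For
fixed real $x$ and large $T$,
\[
\ln\E e^{xS}=\sum_j\Big[\frac{x^2a_j^2}{2(1-2x\lambda_j)}-x\lambda_j
-\frac12\ln(1-2x\lambda_j)\Big]=\frac{x^2}{2}+O(\|F\|).\qedhere
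\]
\end{proof}

\begin{theorem}\label{th1}
Let the $\epsilon_{it}$ be independent $N(0,\sigma_0^2)$, and assume that:
\begin{enumerate}
\item[(a)] $X$ has full column rank for large $T$, and
$\liminf\lambda_{\min}(\cJ_\rho)/T>0$;
\item[(b)] $\inf\{\KL(\theta):\|\rho-\rho_0\|\ge r\}\to\infty$ for every $r>0$.
\end{enumerate}
Then $\ell$ attains its maximum on $\Theta$ with probability tending to one,
and any measurable choice of maximizer satisfies
$\cJ^{1/2}(\hat\delta-\delta_0)\dto N(0,I_{K+n})$. Moreover,
\[
\cJ_\rho^{1/2}(\hat\rho-\rho_0)\dto N(0,I_n),\qquad
V_\beta^{-1/2}(\hat\beta-\beta_0)\dto N(0,I_K),
\]
where $V_\beta=\sigma_0^2(X^\top X)^{-1}+\Pi\cJ_\rho^{-1}\Pi^\top$ and
$\Pi=(X^\top X)^{-1}X^\top\bar D$.
\end{theorem}

\begin{proof}
Dividing $Y$ and $X$ by $\sigma_0$ reduces to $\sigma_0=1$. Use the coordinates
\[
h=(d,s)=\Big(\frac{\delta_0-\delta}{\sigma},\ \frac1\sigma-1\Big),
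\]
and put $m=\bar Zd$ and $F=sI_n+G(d_\rho)$. Both are linear in $h$. Let
$C=I_n+F=A(\rho)A_0^{-1}/\sigma$. By \eqref{split}, the standardized residual
$(Y_t-Z_t\delta)/\sigma$ equals $m_t+C\epsilon_t$, so
\begin{equation}\label{key}
L:=\ell(\theta)-\ell(\theta_0)
=T\ln|\det C|-\frac12\sum_t\big(\|m_t+C\epsilon_t\|^2-\|\epsilon_t\|^2\big).
\end{equation}

\emph{Consistency.} Let $\gamma_1,\dots,\gamma_n$ be the singular values of
$C$, and let $\kappa=\sqrt{2\KL(\theta)}$. Taking expectations in \eqref{key}
and using $\ln\gamma\le\gamma-1$,
\begin{equation}\label{kl}
\kappa^2=\|m\|^2+T\sum_j(\gamma_j^2-1-2\ln\gamma_j)
\ge\|m\|^2+T\sum_j(\gamma_j-1)^2.
\end{equation}
Hence, with $N=C^\top C-I_n$,
\[
\|m\|\le\kappa,\qquad \|C\|\le\sqrt n+\frac\kappa{\sqrt T},\qquad
\sqrt T\|N\|\le\kappa\Big(2+\frac\kappa{\sqrt T}\Big).
\]
Lemma \ref{lem}(i) now gives, for all $\theta\in\Theta$,
\begin{align*}
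L&=-\frac{\kappa^2}2-\sum_tm_t^\top C\epsilon_t
-\frac12\sum_t(\epsilon_t^\top N\epsilon_t-\tr N)\\
&\le-\frac{\kappa^2}2+2\xi\kappa\Big(\sqrt n+\frac\kappa{\sqrt T}\Big).
\end{align*}
With probability tending to one $\xi\le\sqrt T/8$, and then
$\kappa\le8\sqrt n\,\xi=O_p(1)$ throughout the set $\{L\ge0\}$.

Uniformly on this set and in probability, (b) gives $\rho\to\rho_0$ and
\eqref{kl} gives $\gamma_j\to1$. Since $\sigma C=A(\rho)A_0^{-1}\to I_n$, it
follows that $\sigma\to1$ and $F\to0$. For each $T$, $\beta$ is then bounded on
the set, because $\|\bar Zd\|\le\kappa$ and $X$ has full rank. Thus, with
probability tending to one, $\{L\ge0\}$ is a nonempty compact subset of the
open set $\Theta$. A maximizer therefore exists, it is a stationary point, and
$\hat F=o_p(1)$, $\hat\sigma=1+o_p(1)$.

\emph{Normality.} Define the symmetric matrix $\cI$ by
\[
h^\top\cI h=\|m\|^2+\tfrac T2\|F+F^\top\|^2=\|m\|^2+T\|F\|^2+T\tr(F^2).
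\]
The minimum over $s$, attained at $s=-\tr G/n$, is $d^\top\cJ d$. By (a), $\cI$
is positive definite for large $T$, and $\cJ^{-1}$ is the leading block of
$\cI^{-1}$. Put $u=\cI^{1/2}h$. For a constant $c$ and all $h$,
\begin{equation}\label{small}
\|m\|\le\|u\|,\qquad\|F\|\le c\|u\|/\sqrt T.
\end{equation}
Indeed, the definition of $\cI$ bounds $m$ and the symmetric part of $F$. The
antisymmetric part is a fixed linear function of $d_\rho$, which is bounded by
(a) and $d_\rho^\top\cJ_\rho d_\rho\le\|u\|^2$.

Expanding the square in \eqref{key} gives the exact formula
\[
L=-u^\top U-\tfrac12\|u\|^2-u^\top Ru+T\varphi(F),
\]
where the vector $U$, the symmetric matrix $R$ and the function $\varphi$ are
defined by
\begin{align*}
u^\top U&=S(m,F),\qquad
u^\top Ru=\sum_tm_t^\top F\epsilon_t+\tfrac12S(0,F^\top F),\\
\varphi(F)&=\ln|\det(I_n+F)|-\tr F+\tfrac12\tr(F^2).
\end{align*}
By \eqref{small} and Lemma \ref{lem}, $R=O_p(T^{-1/2})$ and
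$v^\top U\dto N(0,1)$ for every nonrandom sequence of unit vectors $v$. In
particular, $U=O_p(1)$.

The derivative of $\varphi$ in a direction $E$ is $\tr[F^2(I_n+F)^{-1}E]$. For
$\|F\|\le\frac12$ its absolute value is at most $2\|F\|^2\|E\|$, so by
\eqref{small} the gradient of $T\varphi(F)$ in $u$ has norm at most
$2c^2\|F\|\|u\|$. The equation $\nabla_uL=0$ therefore gives
$\|\hat u+U\|\le o_p(1)\|\hat u\|$, and so
\[
\hat u=-U+o_p(1).
\]
Finally, take any nonrandom sequence $a$ with $a^\top\cJ^{-1}a=1$. Then
$v=\cI^{-1/2}(a^\top,0)^\top$ is a unit vector, and
\begin{equation}\label{cw}
a^\top(\hat\delta-\delta_0)=-\hat\sigma\,v^\top\hat u
=v^\top U+o_p(1)\dto N(0,1).
\end{equation}
The diagonal blocks of $\cJ^{-1}$ are $V_\beta$ and $\cJ_\rho^{-1}$, so the
three limits follow by the Cram\'er--Wold device.
\end{proof}

Condition (a) says that the information on $\rho$ per period does not vanish.
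Condition (b) says that wrong values of $\rho$ can eventually be distinguished
from $\rho_0$, however slowly. The covariates may be unbounded or trending, and
$X^\top X/T$ need not converge. Since (b) is used only for consistency, the
limits also hold under (a) alone for any stationary point of $\ell$ whose
components $\hat\rho$ and $\hat\sigma$ are consistent.

\subsection{Heteroscedastic SAR models with region-specific coefficients}

Let $H$ consist of a fixed selection of linearly independent columns of
$[X,(I_T\otimes W)X,\dots,(I_T\otimes W^q)X]$. CRM write
$\mathbf 1_{T\times T}$ in place of $I_T$; the proof also covers reading this
as a matrix of ones. With $P_H=H(H^\top H)^{-1}H^\top$, the robust estimator is
\begin{equation}\label{iv}
\tilde\delta=(Z^\top P_HZ)^{-1}Z^\top P_HY.
\end{equation}
Replacing $D$ by $P_HD$ in $Z$, as CRM do, changes neither $\tilde\delta$ nor
$H^\top Z$.

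\begin{theorem}\label{th2}
Assume that:
\begin{enumerate}
\item[(a)] the $\epsilon_{it}$ are independent and centered, with variances
$\sigma_{it}^2$, and $\sup\E|\epsilon_{it}|^{2+\eta}<\infty$ for some $\eta>0$;
\item[(b)] $H^\top H/T\to Q_{HH}$, which is nonsingular;
\item[(c)] $H^\top Z/T\to Q_{HZ}$ in probability, where $Q_{HZ}$ is a constant
matrix of full column rank.
\end{enumerate}
Let $\Sigma=\diag(\sigma_{it}^2)$ and
\[
\Gamma=Q_{HZ}^\top Q_{HH}^{-1}Q_{HZ},\qquad
B=\Gamma^{-1}Q_{HZ}^\top Q_{HH}^{-1}H^\top,\qquad V_T=B\Sigma B^\top/T.
\]
Then:
\begin{enumerate}
\item $\sqrt T(\tilde\delta-\delta_0)=T^{-1/2}B\epsilon+o_p(1)$;
\item $T^{-1/2}B\epsilon=O_p(1)$;
\item $\E f\big(\sqrt T(\tilde\delta-\delta_0)\big)-\int f\,dN(0,V_T)\to0$ for
every bounded continuous $f$. If also $\inf\sigma_{it}^2>0$, then
$V_T^{-1/2}\sqrt T(\tilde\delta-\delta_0)\dto N(0,I_{K+n})$.
\end{enumerate}
\end{theorem}

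\begin{proof}
The argument is given in \ref{appB}.
\end{proof}

These are the three conclusions of CRM, with the powers of $T$ and the
transposes corrected and the factor $\Sigma$ restored. Their assumption that
$D$ is bounded, which excludes Gaussian innovations, is dropped, and their
moments of order $4+\eta$ are lowered to $2+\eta$. The matrices $V_T$ need not
converge.

The next corollary compares the two estimators. It also shows that the
conditions of Theorem \ref{th1} follow from the rank conditions that CRM
impose for the robust estimator.

\begin{corollary}\label{cor}
Let the $\epsilon_{it}$ be independent $N(0,\sigma_0^2)$ and let (b) and (c) of
Theorem \ref{th2} hold. Then the assumptions of Theorem \ref{th1} hold, and
$T\cJ^{-1}\preceq V_T+o(1)$ in the positive semidefinite order.
\end{corollary}

\begin{proof}
Take $\sigma_0=1$. By \eqref{split}, the entries of $H^\top(Z-\bar Z)/T$ are
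centered with variance $O(1/T)$, so $H^\top\bar Z/T\to Q_{HZ}$. Thus
\[
\cJ\succeq\bar Z^\top\bar Z\succeq\bar Z^\top P_H\bar Z=T(\Gamma+o(1)).
\]
This proves condition (a) of Theorem \ref{th1} and, since
$V_T\to\Gamma^{-1}$, the inequality. For condition (b), let
$\|\rho-\rho_0\|\ge r$ and put $\sigma_*=2\sup_{\rho'}\|A(\rho')A_0^{-1}\|$,
the supremum being over $(-1,1)^n$. If $\sigma\le\sigma_*$, then $\|m\|^2$ is at
least a positive constant times $Tr^2$ for large $T$. Otherwise every
$\gamma_j\le\frac12$. In both cases \eqref{kl} bounds $\KL(\theta)$ below by a
positive constant times $T$.
\end{proof}

\section{Examples}\label{examples}

Three examples show why the original statements have to be changed. In all of
them $n=2$ and $W=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
so that
\begin{equation}\label{two}
A(\rho)^\top A(\rho)=
\begin{pmatrix}1+\rho_1^2&-\rho_1-\rho_2\\-\rho_1-\rho_2&1+\rho_2^2\end{pmatrix}.
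\end{equation}

\subsection{Homoscedastic innovations}

Theorem 1 of CRM has no identification condition. Take $\beta=0$,
$\rho=(r,-r)$ and $\sigma^2=1+r^2$. By \eqref{two}, the $Y_t$ are independent
$N(0,I_2)$ for every $r\in(-1,1)$. No estimator of $\rho$ can be consistent at
two of these points.

That theorem also gives the covariance of $\hat\rho$ as $\cJ_\rho$ rather than
its inverse, and the covariance of $\hat\beta$ as
\[
\sigma_0^2(X^\top X)^{-1}X^\top(I_T\otimes A_0A_0^\top)X(X^\top X)^{-1}.
\]
Take $X_t=(1,1)^\top$, $\beta_0=\sigma_0=1$ and $\rho_0=0$. This expression
equals $1/(2T)$. On the other hand, for $d=(d_0,d_1,d_2)$, Equation
\eqref{info} gives
\[
d^\top\cJ d/T=(d_0+d_1)^2+(d_0+d_2)^2+(d_1+d_2)^2,
\]
so (a) holds and $T\cJ^{-1}=I_3-\frac14\mathbf 1\mathbf 1^\top$.

To check (b), note that $\KL(\theta)/T$ does not depend on $T$, and suppose
that it tends to zero along a sequence of parameters. By \eqref{kl},
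$A(\rho)^\top A(\rho)/\sigma^2\to I_2$, so by \eqref{two} $\sigma$ stays bounded
and $\rho_1+\rho_2\to0$. Also
$m_t=(1-\rho_2-\beta,\,1-\rho_1-\beta)^\top/\sigma\to0$, so
$\rho_1-\rho_2\to0$. Hence $\rho\to0$, which proves (b). Theorem \ref{th1} then
gives $\sqrt T(\hat\beta-1)\dto N(0,3/4)$, instead of $N(0,1/2)$.

\subsection{Heteroskedastic innovations}

The covariance in Theorem 2 of CRM depends only on $H$, $Q_{HH}$ and $Q_{HZ}$.
This fails even when the variances are equal. Take $K=2$, $\rho_0=0$,
$\beta_0=(1,1)^\top$, and let $X_t$ alternate between $\diag(1,0)$ and
$\diag(0,1)$. Let the innovations be independent and equal to $\pm b$ with
equal probabilities. Then $D$ is bounded, $H=[X,(I_T\otimes W)X]=\bar Z$, and
$Q_{HH}=Q_{HZ}=I_4/2$ for every $b>0$. The assumptions of CRM hold and their
covariance does not involve $b$, but Theorem \ref{th2} gives
$\sqrt T(\tilde\delta-\delta_0)\dto N(0,2b^2I_4)$.

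\section{Conclusions}

With a fixed number of regions, the likelihood theory of model \eqref{model}
reduces to identity \eqref{key} and Lemma \ref{lem}, and the theory of the
robust estimator reduces to one application of Lyapunov's theorem. The
asymptotic normality asserted by CRM holds in identified, nondegenerate models,
but standard errors should be based on $\cJ^{-1}$ and $V_T/T$. Lagged responses
among the covariates, as in their empirical application, and a growing number
of regions require further arguments.

\appendix

\section{The information matrix for $\rho$}\label{appA}

This appendix only reconciles notation with CRM and is not used in the proofs.
Let $M=I_{nT}-X(X^\top X)^{-1}X^\top$. Their information matrix is
$\cJ_\rho^*=-\E\nabla^2\ell_c(\rho_0)$, where, up to a constant,
\[
\ell_c(\rho)=-\tfrac{nT}2\ln\|M(Y-D\rho)\|^2+T\ln|\det A(\rho)|.
\]
Assume Gaussian innovations with $\sigma_0=1$ and condition (a) of Theorem
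\ref{th1}. Take any nonrandom sequence $a\in\R^n$ with $a^\top\cJ_\rho a=1$.
Then $G=G(a)=O(T^{-1/2})$, and $\bar w=M\bar Da$ has norm at most one. Put
$w=MDa=\bar w+M(I_T\otimes G)\epsilon$ and $\tau=\|M\epsilon\|^2/(nT)$.
Differentiating twice,
\begin{equation}\label{hess}
-a^\top\nabla^2\ell_c(\rho_0)a
=\frac{\|w\|^2}{\tau}-\frac{2(w^\top\epsilon)^2}{nT\tau^2}+T\tr(G^2).
\end{equation}
Since $I_{nT}-M$ is a projection of rank $K$, Chebyshev's inequality gives
$\tau=1+o_p(1)$ and
\[
\|w\|^2=\|\bar w\|^2+T\|G\|^2+o_p(1),\qquad w^\top\epsilon=T\tr G+O_p(1).
\]
Thus \eqref{hess} equals $a^\top\cJ_\rho a+o_p(1)=1+o_p(1)$. Its absolute value
is at most $3\|w\|^2/\tau+T\|G\|^2$. This is bounded in $L^2$ for large $T$,
because $w$ is Gaussian with $\E\|w\|^2=O(1)$ and $nT\tau\sim\chi^2_{nT-K}$.
Taking expectations gives $a^\top\cJ_\rho^*a\to1$. Hence
$\cJ_\rho^{-1/2}\cJ_\rho^*\cJ_\rho^{-1/2}\to I_n$, and by \eqref{cw} the matrix
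$\cJ_\rho^*$ may replace $\cJ_\rho$ in the conclusion of Theorem \ref{th1}.

\section{Proof of Theorem \ref{th2}}\label{appB}

Lyapunov's theorem is used in the following form \citep[Theorem 27.3]{Bill}.
If, for each $T$, the variables $x_{Tj}$ are independent and centered, with
$\sum_j\E x_{Tj}^2\to v$ and $\sum_j\E|x_{Tj}|^{2+\eta}\to0$, then
$\sum_jx_{Tj}\dto N(0,v)$. The case $v=0$ follows from Chebyshev's inequality.

\begin{proof}
First, the rows $h_{it}^\top$ of $H$ satisfy $\max_{i,t}\|h_{it}\|^2=o(T)$. To
see this, let $s_t$ be the sum of squares of one column over the first $t$
periods. By (b), $s_t/t$ converges, so $s_t-s_{t-1}=o(t)$ and
$\max_{t\le T}(s_t-s_{t-1})=o(T)$. (A column formed with a matrix of ones
repeats the same block $T$ times, so (b) bounds its entries directly.)

Let $\nu=T^{-1/2}H^\top\epsilon$. Its covariance $H^\top\Sigma H/T$ is bounded.
Each conclusion holds if every subsequence has a further subsequence along
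which it holds, so this covariance may be assumed to converge to some $\Omega$.
Since
\[
\sum_{i,t}\E\Big\|\frac{h_{it}\epsilon_{it}}{\sqrt T}\Big\|^{2+\eta}
\le\sup\E|\epsilon_{it}|^{2+\eta}\,
\Big(\max_{i,t}\frac{\|h_{it}\|}{\sqrt T}\Big)^{\eta}\,
\frac{\tr(H^\top H)}{T}\to0,
\]
Lyapunov's theorem, applied to each linear combination, gives
$\nu\dto N(0,\Omega)$.

The map $\Phi(S,Q)=(Q^\top S^{-1}Q)^{-1}Q^\top S^{-1}$ is defined and
continuous near $(Q_{HH},Q_{HZ})$; call its value there $\Phi_0$. Substituting
$Y=Z\delta_0+\epsilon$ in \eqref{iv} gives, with probability tending to one,
\[
\sqrt T(\tilde\delta-\delta_0)
=\Phi\Big(\frac{H^\top H}T,\frac{H^\top Z}T\Big)\nu=\Phi_0\nu+o_p(1).
\]
Here $\Phi_0\nu=T^{-1/2}B\epsilon$ converges in distribution to $N(0,V)$, where
$V=\Phi_0\Omega\Phi_0^\top=\lim V_T$. Moreover,
$V\succeq(\inf\sigma_{it}^2)\Gamma^{-1}$. All the conclusions follow.
\end{proof}

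\end{document}
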